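# A Relatively Complete Extension of Oblivious Probabilistic Outcome Logic

Claude

*Autonomous unpublished manuscript*

*Deriving Every Valid Well-Scoped Triple Against an Oblivious Adversary*

**Abstract.** An oblivious adversary writes its choices on a tape before a probabilistic program runs. Chen, Zilberstein, Myers and Silva introduced a separation logic for this model, opOL, and proved it sound. We show that opOL is incomplete, even without loops, and extend it to a sound and relatively complete logic, opOL⁺. Programs and the meaning of triples are unchanged. Completeness holds in both framing modes, includes almost-sure termination, and covers every *well-scoped* triple, meaning one whose precondition owns the variables of the command and postcondition.

The extension lets assertions mention the tape, the position on it, and function-valued logical variables. The usual completeness argument is unavailable, because a valid sequential composition may have no intermediate assertion in any assertion language. We instead eliminate frames from the definition of validity. Finally, when logical expressions include the primitive recursive functions and the index set $\mathbb N$, entailment in opOL is $\Pi^1_2$-complete, and opOL⁺ needs no stronger oracle.

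## 1 Introduction

Many randomized algorithms meet their guarantees only if the adversary commits to its choices in advance [2]. Oblivious Probabilistic Outcome Logic (opOL) [1] verifies such algorithms by treating the number of consumed choices as a resource. Its triples assert almost-sure termination and preserve independent frames. *Strong* triples preserve all frames, and *weak* triples preserve frames that have consumed no choices.

The main theorem of [1] says that derivable triples are valid. We strengthen it to an equivalence, for an extended proof system:
$$\vdash_m\langle\varphi\rangle\,C\,\langle\psi\rangle\iff\ \vDash_m\langle\varphi\rangle\,C\,\langle\psi\rangle\qquad(m\in\{\mathsf{weak},\mathsf{strong}\}).$$
The right-to-left direction assumes that $\varphi$ owns the program variables of $C$ and $\psi$. It is relative to an oracle for entailment, as in Cook's theorem [3]. It assumes no convexity, precision or stability, and no bound on running time. Our contributions are as follows.

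**Frame Elimination.** For preconditions that own the command's variables, we characterize validity without frames (Theorem 5.3). For the assertions of opOL, the two modes then differ only in the order of two quantifiers.

**A Complete Proof System.** We give finitary rules over a syntactic assertion language and prove them sound and relatively complete (Theorem 5.2).

**Incompleteness of opOL.** A valid loop-free triple is underivable in opOL. Any system that derives it through the usual sequencing rule needs assertions sensitive to both the tape and the position (Theorem 5.7).

**The Strength of the Oracle.** Given primitive recursive logical expressions and the index set $\mathbb N$, every entailment in our derivations translates effectively into an entailment between opOL assertions (Theorem 4.4). No arithmetical oracle would suffice.

Section 2 explains the obstacles. Sections 3–5 develop the logic and Section 6 applies it. Sections 7 and 8 discuss related work and conclude. Proofs are in the appendix.

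## 2 Overview

### 2.1 Two Branches, One Tape Entry

Consider the commands
$$\begin{aligned}C_a&\triangleq b:\approx\mathrm{Ber}(\tfrac12);\ \textbf{if }b=1\textbf{ then }y\gets[0,1]\textbf{ else skip},\\ C_b&\triangleq\textbf{if }b=1\textbf{ then skip else }y\gets[1,0].\end{aligned}$$
Both random branches of $C_a;C_b$ read the same tape entry, and they interpret it in opposite ways. Hence
$$\vDash_{\mathsf{strong}}\langle\lceil\mathsf{own}(b,y)\rceil\rangle\ C_a;C_b\ \langle y\sim^{\mathsf{priv}}\mathrm{Ber}(\tfrac12)\rangle.\tag{2.1}$$
A proof must record, after $C_a$, that one branch is about to read the entry that the other has just read. No opOL assertion says this. We therefore add a name for the tape and an assertion $\mathsf{at}(K)$ for the position.

### 2.2 Missing Intermediate Assertions

A second obstacle involves no adversary. Let
$$C_1\triangleq\textbf{if }x=0\textbf{ then }x:=1\textbf{ else }(x:=0\oplus_{1/2}x:=2),\qquad C_2\triangleq x:\approx\mathrm{Ber}(x/2).$$
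Then
$$\vDash_{\mathsf{strong}}\langle\lceil x\mapsto0\lor x\mapsto1\rceil\rangle\ C_1;C_2\ \langle x\sim^{\mathsf{priv}}\mathrm{Ber}(\tfrac12)\rangle.\tag{2.2}$$
The precondition does not make $x$ measurable, so a frame may be correlated with it. After $C_1$, the relevant fact is that $x$ has mean 1 given the frame. A resource cannot record this fact, and no intermediate assertion exists (Theorem 5.8).

### 2.3 Eliminating Frames

Quantifying over frames turns out to require exactly one thing: a *single* output resource must describe the outputs of *all* distributions compatible with the input resource. Our derivations choose that resource first. A rule, Resolve, then reduces the goal to the case of a known input distribution, where intermediate assertions do exist.

## 3 Syntax and Semantics

We use the language of [1], with $d\in\{\mathrm{Ber},\mathrm{Unif}\}$:
$$\begin{aligned}C::={}&\textbf{skip}\mid x:=e\mid x:\approx d(e)\mid x\gets e\mid C;C\mid C\oplus_eC\mid C\mathbin{\&}C\\&\mid\textbf{if }e\textbf{ then }C\textbf{ else }C\mid\textbf{while }e\textbf{ do }C.\end{aligned}$$
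Memories are finite partial maps from an infinite set of variables to a countable set of values. They are ordered by extension, written $\sqsubseteq$. A *state* is a pair $(\sigma,n)$ of a memory and a position. A *tape* is a function $s:\mathbb N\to\mathbb N$, and $s^{+j}(n)\triangleq s(n+j)$.

Expression evaluation is left implicit in [1]. We take it to be computable and to depend only on the variables of the expression. It fails if a variable is missing or an operation is ill-typed. A step with a failed or ill-formed argument, such as an empty list of choices, counts as nontermination.

The denotation $[\![C]\!]_s$ maps states to subdistributions of states and extends linearly. Missing mass represents nontermination. If $e$ has value $v$ in $\sigma$, then
$$\begin{aligned}
[\![x:=e]\!]_s(\sigma,n)&=\delta_{(\sigma[x:=v],\,n)},\\
[\![x:\approx d(e)]\!]_s(\sigma,n)&=\textstyle\sum_w d(v)(w)\,\delta_{(\sigma[x:=w],\,n)},\\
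[\![x\gets e]\!]_s(\sigma,n)&=\delta_{(\sigma[x:=v[s(n)\bmod|v|]],\,n+1)},\\
[\![C_1\oplus_eC_2]\!]_s(\sigma,n)&=v\,[\![C_1]\!]_s(\sigma,n)+(1-v)\,[\![C_2]\!]_s(\sigma,n),\\
[\![C_0\mathbin{\&}C_1]\!]_s(\sigma,n)&=[\![C_{s(n)\bmod2}]\!]_s(\sigma,n+1).
\end{aligned}$$
Skip, sequencing and conditionals are standard. Unrolling the least fixed point gives
$$[\![\textbf{while }e\textbf{ do }C]\!]_s\mu=\sum_n a_n|_{\neg e},\qquad a_0=\mu,\quad a_{n+1}=[\![C]\!]_s(a_n|_e),\tag{3.1}$$
where $|_e$ and $|_{\neg e}$ restrict to the states in which $e$ is true and false, respectively.

**Lemma 3.1 (Locality).** *Let $\mathrm{vars}(C)\subseteq\mathrm{dom}(\sigma)$ and let $\tau$ be disjoint from $\sigma$. Then $[\![C]\!]_s(\sigma\uplus\tau,n+j)$ is the image of $[\![C]\!]_{s^{+j}}(\sigma,n)$ under $(\sigma',n')\mapsto(\sigma'\uplus\tau,n'+j)$. Every such $\sigma'$ has the same domain as $\sigma$.*

## 4 Extended Outcome Assertions

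### 4.1 Resources

A resource in [1] is a countable probability space whose samples carry a memory and a measurable count. Such a space is determined, up to null samples, by its atoms. We work with that presentation, and Appendix A explains the correspondence.

**Definition 4.1 (Resources).** A *resource* $\mathcal R$ has a finite footprint $V_{\mathcal R}$ and countably many *atoms* $(p_i,A_i,n_i)$. The weights $p_i$ are positive and sum to 1. Each $A_i$ is a nonempty set of memories with domains inside $V_{\mathcal R}$, and each count $n_i$ is a natural number.

A state $(\sigma,n)$ *matches* atom $i$ if $n=n_i$ and $\sigma$ extends a member of $A_i$. The operations and orders are as follows.

- For disjoint footprints, $\mathcal R\otimes\mathcal R'$ has their union as footprint and atoms $(p_ip'_k,\{\sigma\uplus\sigma'\mid\sigma\in A_i,\sigma'\in A'_k\},n_i+n'_k)$. The unit has empty footprint and the single atom $(1,\{\emptyset\},0)$.
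- For equal footprints, $\bigoplus_{v\sim D}\mathcal R_v$ collects the atoms of each $\mathcal R_v$, with weights scaled by $D(v)$.
- $\mathcal R\preceq\mathcal R'$ if $V_{\mathcal R}\subseteq V_{\mathcal R'}$ and some map $f$ from atoms of $\mathcal R'$ to atoms of $\mathcal R$ pushes $p'$ forward to $p$, with $(\sigma,n'_k)$ matching $f(k)$ for all $\sigma\in A'_k$.
- $\mathcal R\preceq\mu$ if $\mu=\sum_ip_i\mu_i$, where each $\mu_i$ is a probability distribution on states matching atom $i$. In particular, $\mu$ has mass 1.

The two orders compose, and $\otimes$ is monotone.

A *resolution* of $\mathcal R$ is a distribution $\sum_ip_i(\alpha_i\times\delta_{n_i})$, where $\alpha_i$ is a distribution on $A_i$. Fix an enumeration of memories. The resolution is *basic* if every $\alpha_i$ is rational and finitely supported, and all but finitely many are the point mass at the first member of $A_i$. There are countably many basic resolutions.

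**Lemma 4.2 (Mixtures and Limits).**

1. *$(\bigoplus_{v\sim D}\mathcal R_v)\otimes\mathcal F\preceq\mu$ iff $\mu=\sum_vD(v)\mu_v$ for some $\mu_v$ with $\mathcal R_v\otimes\mathcal F\preceq\mu_v$.*
2. *If $\mathcal Q\preceq\nu_t$ for all $t$ and $\nu_t\to\nu$ in $\ell^1$, then $\mathcal Q\preceq\nu$.*
3. *If $\mathcal Q\preceq[\![C]\!]_s\mu$ for every basic resolution $\mu$ of $\mathcal R$, then the same holds for every resolution.*

### 4.2 Outcome Assertions

Pure assertions $P$ are built from truth values, $e\mapsto E$ and comparisons using $\land,\lor,\exists$ and $*$. Here $e\mapsto E$ says that $e$ evaluates to the logical expression $E$, and $P*Q$ says that two disjoint submemories satisfy $P$ and $Q$. Pure assertions are preserved by memory extension and depend only on the variables they mention. The assertion $\mathsf{own}(\vec x)$ says that the variables $\vec x$ are defined.

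Outcome assertions are interpreted over an environment $\Gamma$ and a resource $\mathcal R$. We omit $\Gamma$ when it is fixed. The *original* assertions, those of [1], use $\top,\bot,\land,\lor,\exists X$ and the following forms.

- $\lceil P\rceil$ holds if every memory of every atom satisfies $P$.
- $\varphi*\psi$ holds if $\mathcal R_1\otimes\mathcal R_2\preceq\mathcal R$ for some $\mathcal R_1\vDash\varphi$ and $\mathcal R_2\vDash\psi$.
- $\bigoplus^{\mathsf{leak}}_{X\sim D}\varphi$ holds if $D$ is a distribution and the atoms can be partitioned into groups indexed by $v\in\mathrm{supp}(D)$. Group $v$ must have weight $D(v)$ and, once normalized, satisfy $\varphi$ with $X=v$.
- $\bigoplus^{\mathsf{priv}}_{X\sim D}\varphi$ additionally requires all normalized groups to have the same distribution of counts.
- $\&_{X\in S}\,\varphi$ holds if $\bigoplus^{\mathsf{leak}}_{X\sim D}\varphi$ holds for some distribution $D$ on $S$.

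In original assertions, the distribution under $\bigoplus$ has the form $d(E)$. **In this paper an unannotated $\bigoplus$ is leaky**, whereas the default in [1] is private.

*Extended* assertions also have logical variables ranging over $\mathbb N^{\mathbb N}$. These can code reals, distributions and resources. One of them, $\mathsf{tape}$, is never bound. There are three new forms:

- $\mathsf{at}(K)$ holds if every atom has count $K$;
- $[\theta]$ holds if the $\Sigma^1_1$ formula $\theta$ is true in $\Gamma$;
- $\exists G.\,\varphi$ quantifies over a function variable.

Logical expressions, index sets and distributions may now be arbitrary *terms*. A term is an arithmetical definition, with logical variables as parameters, of a value, a real, a set of values or a nonnegative weight function. Reals are given by their lower cuts, and a definition that fails denotes zero or the empty set.

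For example, $[\![C]\!]_{\mathsf{tape}}D$ is a term whenever $D$ is, because each transition probability is a sum of rational weights over an enumerable set of finite runs. The sequence $(a_n)$ in (3.1) is a term for the same reason.

We abbreviate
$$\begin{gathered}\lceil P\rceil_K\triangleq\lceil P\rceil\land\mathsf{at}(K),\qquad x\sim^oD\triangleq\textstyle\bigoplus^o_{X\sim D}\lceil x\mapsto X\rceil,\qquad\mathsf{known}(\vec x)\triangleq\&_{\vec X}\lceil\vec x\mapsto\vec X\rceil,\\ \varphi\oplus_p\psi\triangleq\textstyle\bigoplus_{B\sim\mathrm{Ber}(p)}\big((\lceil B=1\rceil\land\varphi)\lor(\lceil B=0\rceil\land\psi)\big).\end{gathered}$$
Binary $\varphi\mathbin{\&}\psi$ is defined likewise, using $\&_{B\in\{0,1\}}$. Let $\mathcal R|_W$ be $\mathcal R$ with its footprint and memories restricted to $W$.

**Lemma 4.3.** *Let $\varphi$ be an extended assertion.*

1. *If $\mathcal R\vDash\varphi$ and $\mathcal R\preceq\mathcal R'$, then $\mathcal R'\vDash\varphi$.*
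2. *If $\mathcal R\vDash\varphi$ and $W\supseteq\mathrm{vars}(\varphi)$, then $\mathcal R|_W\vDash\varphi$.*
3. *A $\Sigma^1_1$ formula expressing $\Gamma,\mathcal R\vDash\varphi$ can be computed from $\varphi$.*

### 4.3 Entailment

We write $\varphi\Rightarrow\psi$ if every model of $\varphi$ is a model of $\psi$.

**Theorem 4.4 (Entailment).** *Suppose that the original logical expressions include the primitive recursive functions on values and the index set $\mathbb N$. Then entailment is $\Pi^1_2$-complete, both for original and for extended assertions. In particular, every extended entailment can be effectively translated into an original one with the same truth value.*

## 5 The Logic opOL⁺

Let $J_{\mathsf{weak}}=\{0\}$ and $J_{\mathsf{strong}}=\mathbb N$.

**Definition 5.1 (Validity).** We have $\vDash_m\langle\varphi\rangle C\langle\psi\rangle$ if the following holds for every $\Gamma$, with $s=\Gamma(\mathsf{tape})$. Whenever $\mathcal R\vDash\varphi$, the frame $\mathcal F$ has all its counts in $J_m$, and $\mathcal R\otimes\mathcal F\preceq\mu$, there is a $\mathcal Q$ with
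$$\mathcal Q\vDash\psi,\qquad V_{\mathcal Q}\subseteq V_{\mathcal R},\qquad\mathcal Q\otimes\mathcal F\preceq[\![C]\!]_s\mu.$$
The triple is *well-scoped* if $\varphi\Rightarrow\lceil\mathsf{own}(\vec x)\rceil$, where $\vec x$ lists $\mathrm{vars}(C)\cup\mathrm{vars}(\psi)$.

For original assertions, this notion of validity is Definition 5.1 of [1].

The system opOL⁺ consists of the rules in Sections 5.2–5.4 together with the rules of opOL for original assertions. Each of the latter takes valid premises to a valid conclusion [1, Appendices E and F]. As in those proofs, parameters are assumed well formed and Prob-Leak has a leaky conclusion. Our completeness proof uses only the rules displayed here.

**Theorem 5.2 (Soundness and Relative Completeness).** *Let $m$ be either mode and let $\varphi,\psi$ be extended assertions.*

1. *If $\vdash_m\langle\varphi\rangle C\langle\psi\rangle$, then $\vDash_m\langle\varphi\rangle C\langle\psi\rangle$.*
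2. *If the triple is well-scoped and $\vDash_m\langle\varphi\rangle C\langle\psi\rangle$, then $\vdash_m\langle\varphi\rangle C\langle\psi\rangle$. A derivation can be computed from the triple, and its only non-syntactic side conditions are entailments.*

### 5.1 Frame Elimination

**Theorem 5.3 (Frame Elimination).** *Let $\varphi,\psi$ be arbitrary predicates on environments and resources, with $\varphi\Rightarrow\lceil\mathsf{own}(\mathrm{vars}(C))\rceil$. Then $\vDash_m\langle\varphi\rangle C\langle\psi\rangle$ iff, for all $\Gamma$ and $\mathcal R\vDash\varphi$, there is $\mathcal Q\vDash\psi$ with $V_{\mathcal Q}\subseteq V_{\mathcal R}$ such that*
$$\mathcal Q\preceq[\![C]\!]_{s^{+j}}\mu\qquad\text{for all }j\in J_m\text{ and all resolutions }\mu\text{ of }\mathcal R,$$
*where $s=\Gamma(\mathsf{tape})$.*

**Corollary 5.4.** *Suppose also that $\varphi$ and $\psi$ do not depend on $\mathsf{tape}$. With $\mathcal R,\mathcal Q,\mu$ ranging as above,*
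$$\begin{aligned}\vDash_{\mathsf{weak}}\langle\varphi\rangle C\langle\psi\rangle&\iff\forall\Gamma,\mathcal R.\ \forall s.\ \exists\mathcal Q.\ \forall\mu.\ \ \mathcal Q\preceq[\![C]\!]_s\mu,\\ \vDash_{\mathsf{strong}}\langle\varphi\rangle C\langle\psi\rangle&\iff\forall\Gamma,\mathcal R.\ \exists\mathcal Q.\ \forall s.\ \forall\mu.\ \ \mathcal Q\preceq[\![C]\!]_s\mu.\end{aligned}$$

### 5.2 Rules for Sequential Commands

Within a rule, unmarked triples share one arbitrary mode. The first three rules are those of [1], now over extended assertions. There is also a symmetric rule IfF.
$$\frac{}{\langle\varphi\rangle\,\textbf{skip}\,\langle\varphi\rangle}\,\text{Skip}\qquad\frac{\langle\varphi\rangle C_1\langle\vartheta\rangle\quad\langle\vartheta\rangle C_2\langle\psi\rangle}{\langle\varphi\rangle C_1;C_2\langle\psi\rangle}\,\text{Seq}\qquad\frac{\varphi\Rightarrow\lceil e\mapsto\mathsf{true}\rceil\quad\langle\varphi\rangle C_1\langle\psi\rangle}{\langle\varphi\rangle\,\textbf{if }e\textbf{ then }C_1\textbf{ else }C_2\,\langle\psi\rangle}\,\text{IfT}$$
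The rule for probabilistic choice ignores a branch of probability zero.
$$\frac{\varphi\Rightarrow\lceil e\mapsto E\rceil\land[0\le E\le1]\quad\langle\varphi\land[E>0]\rangle C_1\langle\psi_1\rangle\quad\langle\varphi\land[E<1]\rangle C_2\langle\psi_2\rangle}{\langle\varphi\rangle\,C_1\oplus_eC_2\,\langle\psi_1\oplus_E\psi_2\rangle}\,\text{Prob}$$
The remaining rules track the position. Let $\mathit{pre}\triangleq\lceil(P*\mathsf{own}(x))\land e\mapsto E\rceil_K$ and let $Y$ be fresh.
$$\begin{array}{ll}
\langle\mathit{pre}\rangle\ x:=e\ \langle\lceil P*x\mapsto E\rceil_K\rangle&\text{Assign}\\[3pt]
\langle\mathit{pre}\land[d(E)\text{ is defined}]\rangle\ x:\approx d(e)\ \langle\bigoplus_{Y\sim d(E)}\lceil P*x\mapsto Y\rceil_K\rangle&\text{Samp}\\[3pt]
\vdash_{\mathsf{weak}}\langle\mathit{pre}\land[E\text{ is a nonempty list}]\rangle\ x\gets e\ \langle\lceil P*x\mapsto E[\mathsf{tape}(K)\bmod|E|]\rceil_{K+1}\rangle&\text{Read}
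\end{array}$$
$$\frac{\vdash_{\mathsf{weak}}\langle\lceil P\rceil_{K+1}\land[\theta\land\mathsf{tape}(K)\bmod2=i]\rangle\,C_i\,\langle\psi\rangle\quad(i=0,1)}{\vdash_{\mathsf{weak}}\langle\lceil P\rceil_K\land[\theta]\rangle\,C_0\mathbin{\&}C_1\,\langle\psi\rangle}\,\text{Choose}$$

### 5.3 Separation and Split

The following structural rules are standard. In Exists, $X$ is a value or function variable other than $\mathsf{tape}$.
$$\frac{\varphi'\Rightarrow\varphi\quad\langle\varphi\rangle C\langle\psi\rangle\quad\psi\Rightarrow\psi'}{\langle\varphi'\rangle C\langle\psi'\rangle}\,\text{Consequence}\qquad\frac{\langle\varphi_1\rangle C\langle\psi\rangle\quad\langle\varphi_2\rangle C\langle\psi\rangle}{\langle\varphi_1\lor\varphi_2\rangle C\langle\psi\rangle}\,\text{Disj}$$
$$\frac{\langle\varphi\rangle C\langle\psi\rangle\quad X\notin\mathrm{fv}(\psi)}{\langle\exists X.\varphi\rangle C\langle\psi\rangle}\,\text{Exists}\qquad\frac{\langle\varphi\rangle C\langle\psi\rangle}{\langle\varphi\land[\theta]\rangle C\langle\psi\land[\theta]\rangle}\,\text{Const}$$
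$$\frac{\langle\varphi\rangle C\langle\psi\rangle}{\langle\bigoplus_{X\sim D}\varphi\rangle C\langle\bigoplus_{X\sim D}\psi\rangle}\,\text{Split}\qquad\frac{\vdash_m\langle\varphi\rangle C\langle\psi\rangle\quad m=\mathsf{strong}\text{ or }\vartheta\Rightarrow\mathsf{at}(0)}{\vdash_m\langle\varphi*\vartheta\rangle C\langle\psi*\vartheta\rangle}\,\text{Frame}$$

Entailment can regroup atoms but cannot divide them. The next rule divides them according to a weight function $\Lambda$ on pairs, whose first marginal is $\pi_1\Lambda$.
$$\frac{\langle\varphi\rangle C\langle\bigoplus_{X\sim\pi_1\Lambda}\psi\rangle\quad Y\notin\mathrm{fv}(\psi)}{\langle\varphi\rangle C\langle\bigoplus_{(X,Y)\sim\Lambda}\psi\rangle}\,\text{Ghost}$$

Call an assertion *canonical* if it has the form $\bigoplus_{I\sim D}\lceil P\rceil_K$, where $P$ and $K$ may mention $I$. In the following rule, $\chi$ is canonical, $\vec x$ includes $\mathrm{vars}(C)$, and $T$ is a fresh function variable.
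$$\frac{\varphi\Rightarrow\lceil\mathsf{own}(\vec x)\rceil\qquad\vdash_{\mathsf{weak}}\langle\varphi[T/\mathsf{tape}]\land\mathsf{known}(\vec x)\land[\exists j\in J_m.\ \mathsf{tape}=T^{+j}]\rangle\,C\,\langle\chi[T/\mathsf{tape}]\rangle}{\vdash_m\langle\varphi\rangle C\langle\chi\rangle}\,\text{Resolve}$$
Thus, to establish a canonical postcondition, one may assume that the variables are measurable. In strong mode one must also allow the tape to be shifted.

### 5.4 Loops and Almost Sure Termination

Let $N$ range over $\mathbb N$. The assertions $\varepsilon(N)$ and $\iota(N)$ describe the runs that exit and continue at guard test $N$. The real term $p(N)$ is the probability of exiting there, given that the test is reached. Put
$$\xi(N)\triangleq\varepsilon(N)\oplus_{p(N)}\iota(N),\qquad D_p(n)\triangleq p(n)\prod_{k<n}(1-p(k)).$$
Let $\mathsf{ast}(p)$ say that $p$ takes values in $[0,1]$ and $\sum_nD_p(n)=1$.
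$$\frac{\iota(N)\Rightarrow\lceil e\mapsto\mathsf{true}\rceil\qquad\varepsilon(N)\Rightarrow\lceil e\mapsto\mathsf{false}\rceil\qquad\langle\iota(N)\rangle\,C\,\langle\xi(N+1)\rangle}{\langle\xi(0)\land[\mathsf{ast}(p)]\rangle\ \textbf{while }e\textbf{ do }C\ \langle\bigoplus_{N\sim D_p}\varepsilon(N)\rangle}\,\text{While}$$

### 5.5 Relative Completeness

Fix $C$ and $\psi$, and let $\vec x$ list their program variables. A state is *total* if its memory has domain exactly $\vec x$. A resource is *total* if its footprint and all its memory domains are exactly $\vec x$. We let values stand for total states through a computable bijection, and define
$$\mathsf{pt}(Z)\triangleq\lceil\vec x\mapsto Z_{\rm mem}\rceil_{Z_{\rm pos}},\qquad\mathsf{dist}(D)\triangleq\textstyle\bigoplus_{Z\sim D}\mathsf{pt}(Z).$$
We write $[\![C]\!]D$ for $[\![C]\!]_{\mathsf{tape}}D$, and $C{\downarrow}D$ for the formula saying that it has mass 1.

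**Lemma 5.5 (Exact Triples).** *For every command $C'$ over $\vec x$ and every term $D$,*
$$\vdash_{\mathsf{weak}}\langle\mathsf{dist}(D)\land[C'{\downarrow}D]\rangle\ C'\ \langle\mathsf{dist}([\![C']\!]D)\rangle.$$

For a function variable $\rho$ coding a total resource with atoms $(p^\rho_i,A^\rho_i,n^\rho_i)$, define the canonical assertion
$$\mathsf{can}(\rho)\triangleq\textstyle\bigoplus_{I\sim p^\rho}\lceil\exists\vec X.\ \vec x\mapsto\vec X\land\vec X\in A^\rho_I\rceil_{n^\rho_I}.$$
By the definitions, $\mathcal R\vDash\mathsf{can}(\rho)$ iff $\rho\preceq\mathcal R$. For fresh $\rho$ and $\kappa$, let $\theta_m$ say that:

- $\rho$ and $\kappa$ code total resources, and $\kappa\vDash\psi$;
- $\kappa\preceq[\![C]\!]_{\mathsf{tape}^{+j}}\mu$ for every $j\in J_m$ and every basic resolution $\mu$ of $\rho$.

This formula is $\Sigma^1_1$, by Lemma 4.3(3) and because basic resolutions have finite descriptions. Put
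$$\mathsf{wp}_m(C,\psi)\triangleq\exists\rho,\kappa.\ [\theta_m]\land\mathsf{can}(\rho).$$

**Theorem 5.6 (Weakest Preconditions).** *The triple $\langle\mathsf{wp}_m(C,\psi)\rangle C\langle\psi\rangle$ is derivable in mode $m$. A well-scoped triple $\langle\varphi\rangle C\langle\psi\rangle$ is valid in mode $m$ iff $\varphi\Rightarrow\mathsf{wp}_m(C,\psi)$.*

Theorem 5.2(2) follows by one application of Consequence.

### 5.6 Why the Extension Is Needed

An assertion is *tape-blind* if its truth does not depend on $\Gamma(\mathsf{tape})$. It is *tick-invariant* if it stays true when every count is increased by one. Original assertions have both properties. Extended assertions without $\mathsf{at}$ are tick-invariant, by induction; for $*$, increase the counts of one factor.

Call a proof system *conventional* if its rules preserve validity and every rule instance concluding a triple about $C_a;C_b$ is either Seq or structural. Here *structural* means that all its triples concern that command, and that it still preserves validity when the command is replaced by another over the same variables.

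**Theorem 5.7 (Incompleteness).** *Triple (2.1) is valid. Even in weak mode and with a leaky postcondition, it is not derivable in opOL. Nor is it derivable in any conventional system whose assertions are all tape-blind, or in any whose assertions are all tick-invariant.*

**Theorem 5.8 (No Intermediate Assertion).** *Triple (2.2) is valid. If $\varphi$ and $\psi$ are its pre- and postcondition, then no predicate $\vartheta$ on environments and resources makes both $\langle\varphi\rangle C_1\langle\vartheta\rangle$ and $\langle\vartheta\rangle C_2\langle\psi\rangle$ weakly valid.*

**Theorem 5.9 (Complexity of Validity).** *Under the hypothesis of Theorem 4.4, validity of well-scoped triples is $\Pi^1_2$-complete in each mode, already for original assertions. Hence no effective sound proof system is complete for them relative to an arithmetical oracle.*

## 6 Case Studies

### 6.1 Reading One Entry at Different Times

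We derive the weak version of (2.1). Let $t=\mathsf{tape}(K)\bmod2$. Samp, Split, the conditional rules and Read give
$$\begin{array}{l}\langle\lceil\mathsf{own}(b,y)\rceil_K\rangle\\ \quad C_a\\ \langle\lceil b\mapsto1*y\mapsto t\rceil_{K+1}\oplus_{1/2}\lceil b\mapsto0*\mathsf{own}(y)\rceil_K\rangle\\ \quad C_b\\ \langle\lceil y\mapsto t\rceil_{K+1}\oplus_{1/2}\lceil y\mapsto1-t\rceil_{K+1}\rangle.\end{array}$$
Grouping atoms by count shows that $\lceil\mathsf{own}(b,y)\rceil\Rightarrow\exists D.\bigoplus_{K\sim D}\lceil\mathsf{own}(b,y)\rceil_K$. Apply Split over $K$ and regroup the result by $y$. The two halves have the same distribution of counts, so $y\sim^{\mathsf{priv}}\mathrm{Ber}(\frac12)$ holds. Exists then removes $D$.

### 6.2 A Guessing Game with Infinite Expected Length

Starting with $k=1$ and $h$ false, run
$$\textbf{while }\neg h\textbf{ do }\big(k:=k+1;\ c:\approx\mathrm{Unif}(1,k);\ g\gets[1,\dots,k];\ h:=(g=c)\big).$$
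An adaptive adversary can avoid $c$ forever. Against an oblivious one, take
$$\iota(N)=\lceil k\mapsto N+1*h\mapsto\mathsf{false}*\mathsf{own}(c,g)\rceil,\qquad\varepsilon(N)=\lceil k\mapsto N+1*h\mapsto\mathsf{true}\rceil,$$
with $p(0)=0$ and $p(N)=1/(N+1)$ for $N\ge1$.

For the body, split by position as above. Read gives the same guess in all $N+2$ sampled branches, so exactly one of them sets $h$. Regrouping by $h$ yields $\xi(N+1)$.

Since $D_p(n)=1/(n(n+1))$ for $n\ge1$, While proves almost-sure termination and gives the exact distribution of $k$. The expected number of rounds is infinite. The Bounded-Rank rule of opOL forces a geometric tail [1, §5.3], so it does not apply.

## 7 Related Work

The closest work is that of Chen et al. [1], from which we take the language, the resource model, validity and most of the standard rules. They prove soundness, and deliberately keep the position out of their assertions. Theorem 5.7 shows that this choice costs completeness. Fan et al. [4] give a logic for concurrent programs under an oblivious scheduler, without independence-based framing or almost-sure termination. We know of no earlier completeness theorem for either logic.

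Relative completeness is due to Cook [3], and proofs through most general triples go back to Gorelick [8]. Lemma 5.5 follows the exact-distribution argument used for Ellora [6] and Outcome Logic [7], and While adapts their rules based on sequences of invariants. Those completeness theorems use semantic assertions, and their triples do not quantify over independent frames. Batz et al. [9] give an expressive syntax for expectations, and [15] treats relative completeness for probabilistic relational Hoare logic.

Separation as independence originates in PSL [10], and its probability-space model in Lilac [11]. Recent work defines weakest preconditions for such logics [12, 13, 14], though to our knowledge not with a tape adversary. Resolve builds on two rules of pcOL [5]. Its Exists rule performs case analysis on non-measurable information, and its Strengthen rule promotes a weak triple with a precise postcondition. Deriving frame preservation from locality, as in one direction of Theorem 5.3, follows Yang and O'Hearn [16]. The converse direction shows that Resolve loses nothing.

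## 8 Conclusion

Once assertions can mention the tape and the position, and logical variables can name resources, every valid well-scoped opOL triple has a finite derivation relative to entailment. The central step is to replace quantification over frames by a single output resource that serves all resolutions of the input.

We do not claim completeness without the ownership hypothesis, and our proofs are not mechanized. Concurrency is a natural next step, and Corollary 5.4 suggests strong triples as the specifications for individual threads.

# Appendix

## A Semantics and Assertion Infrastructure

**Correspondence with [1].** A $\sigma$-algebra on a countable set is generated by its atoms. For each atom of positive measure, record its weight, its set of memories and its count, which is constant by measurability. This gives Definition 4.1, and the coupling definition of $\mathcal R\preceq\mu$ becomes ours.

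A measurable map sends each atom into one atom, which gives our $\mathcal R\preceq\mathcal R'$. The order in [1] also constrains null samples. This does not affect satisfaction: pad each witness with null samples $(\emptyset,n)$ for $n\in\mathbb N$, and send the exceptional samples there.

Finally, [1] interprets $\bigoplus$ by requiring $\bigoplus_v\mathcal R_v\preceq\mathcal R$. The witnessing map partitions the atoms of $\mathcal R$ into groups, and normalized group $v$ lies above $\mathcal R_v$. By monotonicity, this is equivalent to our clause.

**Proof of Lemma 3.1.** Expressions have the same values in $\sigma$ and $\sigma\uplus\tau$, and assignments change only variables of $\sigma$. Also $s(n+j)=s^{+j}(n)$. The claim follows by induction on $C$, with an inner induction on the index in (3.1) for loops. ∎

**Proof of Lemma 4.2.** (1) The atoms on the left are those of the resources $\mathcal R_v\otimes\mathcal F$, scaled by $D(v)$. Group the decomposition of $\mu$ by $v$.

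(2) Let $r$ be the weights of $\mathcal Q$. Each relation $\mathcal Q\preceq\nu_t$ gives a coupling $\lambda_t$ of $r$ and $\nu_t$ supported on matching pairs. Pass to a subsequence converging pointwise to some $\lambda$, which is also supported on matching pairs.

Given $\epsilon>0$, choose a finite set of atoms and a finite set of states with mass above $1-\epsilon$ under $r$ and $\nu$, respectively. Their product has $\lambda_t$-mass above $1-2\epsilon$ for large $t$. Hence $\lambda$ has mass 1. By Fatou's lemma its marginals are at most $r$ and $\nu$, so they equal $r$ and $\nu$.

(3) Basic resolutions are $\ell^1$-dense: approximate the $\alpha_i$ on finitely many atoms carrying almost all the weight. The map $[\![C]\!]_s$ is linear and substochastic, hence $\ell^1$-continuous. Apply (2). ∎

**Proof of Lemma 4.3.** All three parts are inductions on $\varphi$. The cases for $[\theta]$, the propositional connectives and the quantifiers are immediate in (1) and (2).

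(1) Pure assertions are upward closed, and the map witnessing $\preceq$ preserves counts. For $*$, use transitivity. For $\bigoplus$ and $\&$, pull the partition back along that map. Each new group lies above the old one and has the same weight and count distribution.

(2) Pure assertions depend only on their own variables. Restriction leaves weights and counts unchanged, commutes with grouping and with $\otimes$, and preserves $\preceq$.

(3) The clauses for $\lceil P\rceil$ and $\mathsf{at}$ are arithmetical, and $[\theta]$ is $\Sigma^1_1$. The clauses for $*$, $\bigoplus$ and $\&$ assert the existence of countable objects: resources, maps, partitions and distributions. These must meet arithmetical conditions and countably many instances of the induction hypothesis. The class $\Sigma^1_1$ is effectively closed under $\land$, $\lor$, number quantifiers and existential function quantifiers [17]. ∎

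## B Frame Elimination

**Proof of Theorem 5.3.** ($\Leftarrow$) Let $\mathcal R\vDash\varphi$, and take the $\mathcal Q$ provided. Suppose $\mathcal R\otimes\mathcal F\preceq\mu$, where $\mathcal F$ has atoms $(q_k,B_k,j_k)$ with $j_k\in J_m$. Write $\mu=\sum_{i,k}p_iq_k\mu_{ik}$ accordingly.

Fix $k$. Draw $i$ from $p$ and then a state from $\mu_{ik}$. That state has the form $(\sigma\uplus\tau,n_i+j_k)$, where $\sigma\in A_i$ and $\tau$ extends a member of $B_k$. Fix one such decomposition for each $i$ and each state. The law $\mu'_k$ of $(\sigma,n_i)$ is then a resolution of $\mathcal R$.

By Lemma 3.1, running $C$ produces $(\sigma'\uplus\tau,n'+j_k)$, where $(\sigma',n')$ has law $\nu_k=[\![C]\!]_{s^{+j_k}}\mu'_k$. Since $\mathcal Q\preceq\nu_k$, the run terminates almost surely. Moreover, we can draw an atom $l$ of $\mathcal Q$, conditionally on $(\sigma',n')$, so that $(\sigma',n')$ matches $l$ and $l$ is distributed according to the weights of $\mathcal Q$.

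The final state then matches atom $(l,k)$ of $\mathcal Q\otimes\mathcal F$, a product that is defined because $V_{\mathcal Q}\subseteq V_{\mathcal R}$. The law of $l$ does not depend on $k$. Averaging with weights $q_k$ gives $\mathcal Q\otimes\mathcal F\preceq[\![C]\!]_s\mu$.

($\Rightarrow$) Let $\mathcal R\vDash\varphi$. Enumerate, possibly with repetition, all pairs $(\mu_k,j_k)_{k\in\mathbb N}$ of a basic resolution and an element of $J_m$. Choose a variable $z\notin V_{\mathcal R}$, and let $\mathcal F$ have footprint $\{z\}$ and atoms
$$(2^{-k-1},\{[z\mapsto k]\},j_k).$$
Let $h_k(\sigma,n)=(\sigma\uplus[z\mapsto k],n+j_k)$, acting on distributions by taking images. Put $\mu=\sum_k2^{-k-1}h_k(\mu_k)$.

Then $\mathcal R\otimes\mathcal F\preceq\mu$. Validity and Lemma 3.1 give $\mathcal Q\vDash\psi$ with $V_{\mathcal Q}\subseteq V_{\mathcal R}$ and
$$\mathcal Q\otimes\mathcal F\preceq\sum_k2^{-k-1}h_k(\nu_k),\qquad\nu_k=[\![C]\!]_{s^{+j_k}}\mu_k.$$
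Every state matching an atom $(l,k)$ has $z=k$. Restricting the decomposition to the event $z=k$ therefore decomposes $h_k(\nu_k)$ along the atoms $(l,k)$, with the weights of $\mathcal Q$. Erasing $z$ and subtracting $j_k$ gives $\mathcal Q\preceq\nu_k$. Lemma 4.2(3) extends this to all resolutions. ∎

**Proof of Corollary 5.4.** Only the forward direction in strong mode needs an argument. Let $u$ be a tape containing every finite word. Apply Theorem 5.3 at $u$ to obtain $\mathcal Q$.

Fix a tape $s$ and a resolution $\mu$. By the same theorem at $s$, the output $\nu=[\![C]\!]_s\mu$ has mass 1. For each $L$, choose a shift of $u$ that agrees with $s$ below $L$, and let $\nu_L$ be the output on that shift. Then $\mathcal Q\preceq\nu_L$.

A run ending at a position at most $L$ reads only entries below $L$, so $\nu_L$ and $\nu$ agree on such states. Both have mass 1, hence $\nu_L\to\nu$ in $\ell^1$. Lemma 4.2(2) gives $\mathcal Q\preceq\nu$. ∎

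## C Soundness

**Proof of Theorem 5.2(1).** The inherited rules preserve validity by [1]. We check the displayed rules. Fix $\Gamma,s,\mathcal R,\mathcal F,\mu$ as in Definition 5.1 for the conclusion.

We use two observations. First, if $\mathcal R\vDash\lceil e\mapsto E\rceil$, then $e$ evaluates to $E$ throughout the support of $\mu$. Second, witnesses with footprints inside $V_{\mathcal R}$ can be *mixed*: enlarge their footprints to $V_{\mathcal R}$ by Lemma 4.3(1), take their direct sum, and apply Lemma 4.2(1).

*Skip, Seq, IfT, IfF, Consequence, Disj, Exists, Const.* For Skip, take $\mathcal R$. For Seq, apply the premises in turn with the same frame. For the others, take the witness of the relevant premise, extending $\Gamma$ in the case of Exists.

*Frame.* Let $\mathcal R_1\otimes\mathcal R_2\preceq\mathcal R$ witness the precondition. The side condition ensures that the counts of $\mathcal R_2\otimes\mathcal F$ lie in $J_m$. The premise, with that frame, gives some $\mathcal Q$. Take $\mathcal Q\otimes\mathcal R_2$.

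*Split.* Let $\mathcal R_v$ be the normalized groups. By Lemma 4.2(1), $\mu=\sum_vD(v)\mu_v$ with $\mathcal R_v\otimes\mathcal F\preceq\mu_v$. Apply the premise with $X=v$ and mix, using linearity of $[\![C]\!]_s$.

*Prob.* The output is $E\,[\![C_1]\!]_s\mu+(1-E)[\![C_2]\!]_s\mu$. Mix the witnesses of the branches of positive weight.

*Ghost.* The premise's witness has normalized groups $\mathcal Q_v$. The output is $\sum_v(\pi_1\Lambda)(v)\nu_v$ with $\mathcal Q_v\otimes\mathcal F\preceq\nu_v$. This sum equals $\sum_{v,w}\Lambda(v,w)\nu_v$, so take $\bigoplus_{(v,w)\sim\Lambda}\mathcal Q_v$.

*Assign, Samp, Read.* Let $\mathcal R[v]$ and $\mu[v]$ result from setting $x$ to $v$ in every memory. Each memory of $\mathcal R$ defines $x$ and satisfies $P$ with $x$ removed. Therefore
$$\mathcal R[v]\vDash\lceil P*x\mapsto v\rceil_K,\qquad\mathcal R[v]\otimes\mathcal F\preceq\mu[v].$$
For Assign, take $v=E$. For Samp, mix over $v\sim d(E)$. For Read, the frame has count zero, so every input state has position $K$ and selects the same $v$. Take $\mathcal R[v]$ with its counts increased by one.

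*Choose.* Again every input state has position $K$. Increase the counts in $\mathcal R$ and the positions in $\mu$ by one, and apply premise $i=s(K)\bmod2$.

*While.* Let $w_n=\prod_{k<n}(1-p(k))$, and take $a_n$ from (3.1). We show by induction that $a_n$ has mass $w_n$ and that, if $w_n>0$, some $\mathcal R_n\vDash\xi(n)$ with footprint inside $V_{\mathcal R}$ satisfies $\mathcal R_n\otimes\mathcal F\preceq a_n/w_n$.

Take $\mathcal R_0=\mathcal R$. If $w_n=0$, the step is trivial. Otherwise split $\mathcal R_n$ into $\mathcal E_n\vDash\varepsilon(n)$ and $\mathcal L_n\vDash\iota(n)$, omitting a group of weight zero. Lemma 4.2(1) gives
$$a_n/w_n=p(n)\nu_n+(1-p(n))\nu'_n,\qquad\mathcal E_n\otimes\mathcal F\preceq\nu_n,\qquad\mathcal L_n\otimes\mathcal F\preceq\nu'_n.$$
By the guard premises, $a_n|_{\neg e}=D_p(n)\nu_n$ and $a_n|_e=w_{n+1}\nu'_n$. If $w_{n+1}>0$, the body premise applied to $\mathcal L_n$ supplies $\mathcal R_{n+1}$ and shows that no mass is lost. Otherwise $a_{n+1}=0$. This completes the induction.

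The loop thus outputs $\sum_nD_p(n)\nu_n$. Since $D_p$ is a distribution, we can mix the $\mathcal E_n$.

*Resolve.* We verify the criterion of Theorem 5.3. Let $\mathcal R\vDash\varphi$, let $j\in J_m$, and let $\mu=\sum_ip_i(\alpha_i\times\delta_{n_i})$ be a resolution. Let $\mathcal R_\mu$ have footprint $V_{\mathcal R}$ and atoms $(p_i\alpha_i(\sigma),\{\sigma\},n_i)$ for $\sigma\in\mathrm{supp}(\alpha_i)$.

Then $\mathcal R\preceq\mathcal R_\mu\preceq\mu$ and $\mathcal R_\mu\vDash\mathsf{known}(\vec x)$. Hence $\mathcal R_\mu$ satisfies the premise's precondition under $\Gamma[T:=s,\ \mathsf{tape}:=s^{+j}]$. With the unit frame, the premise gives
$$\Gamma,\mathcal Q'\vDash\chi,\qquad V_{\mathcal Q'}\subseteq V_{\mathcal R},\qquad\mathcal Q'\preceq[\![C]\!]_{s^{+j}}\mu.$$
Write $\chi=\bigoplus_{I\sim D}\lceil P\rceil_K$, evaluated under $\Gamma$. Let $\mathcal Q$ have footprint $V_{\mathcal R}$ and, for each $v\in\mathrm{supp}(D)$, the atom
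$$\big(D(v),\ \{\sigma\mid\mathrm{dom}(\sigma)\subseteq V_{\mathcal R},\ \sigma\vDash P[v/I]\},\ K[v/I]\big).$$
The partition of $\mathcal Q'$ witnessing $\chi$ shows that $\mathcal Q$ is a resource and that $\mathcal Q\preceq\mathcal Q'$. Also $\mathcal Q\vDash\chi$. Since $\mathcal Q$ depends on neither $\mu$ nor $j$, it meets the criterion. ∎

## D Completeness

We use Const and Consequence silently to carry facts about logical variables from a precondition to its postcondition.

An atom *determines* a total state if all its memories define $\vec x$ and agree on it. Unfolding the definitions gives the following fact.

> (D.1) $\mathcal R\vDash\mathsf{dist}(D)$ iff every atom determines a total state and $D$ is the resulting distribution of states.

Consequently, a mixture of $\mathsf{dist}$ assertions entails $\mathsf{dist}$ of the mixture.

**Proof of Lemma 5.5.** We use induction on $C'$, identifying a state with its point mass. It suffices to derive, for fresh $Z$,
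$$\langle\mathsf{pt}(Z)\land[C'{\downarrow}Z]\rangle\ C'\ \langle\mathsf{dist}([\![C']\!]Z)\rangle.$$
Indeed, if $D$ is a distribution and $C'{\downarrow}D$, then $C'{\downarrow}Z$ throughout its support. Split and (D.1) then give the lemma. In the cases below, $E$ is the term for the value of $e$ at $Z$. The hypothesis $C'{\downarrow}Z$ ensures that this value is defined and well formed.

*Skip and atomic commands.* Use Skip, Assign, Samp or Read, with $P$ giving the values of the variables other than $x$. Conclude by (D.1).

*Sequencing.* The hypothesis implies $C_1{\downarrow}Z$ and $C_2{\downarrow}[\![C_1]\!]Z$. Apply both induction hypotheses and Seq.

*Conditionals.* Use Disj on the value of $E$, then IfT or IfF and the induction hypothesis.

*Probabilistic choice.* Each branch of positive probability terminates almost surely. Use the induction hypotheses, Prob and (D.1).

*Adversarial choice.* Use Choose with $\theta=C'{\downarrow}Z$. In premise $i$, we have $[\![C']\!]Z=[\![C_i]\!]Z'$, where $Z'$ is $Z$ with its position increased by one. Apply the induction hypothesis at $Z'$.

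*Loops.* Let $C'=\textbf{while }e\textbf{ do }C_0$. Take $a_n$ from (3.1) with $a_0=\delta_Z$, and put $f_n=a_n|_{\neg e}$ and $l_n=a_n|_e$. Writing $|\cdot|$ for mass, we always have
$$|a_n|\ge|f_n|+|l_n|,\qquad|l_n|\ge|a_{n+1}|.$$
A strict inequality anywhere would give $\sum_n|f_n|<1$. Under $C'{\downarrow}Z$, both are therefore equalities. Define
$$\varepsilon(N)=\mathsf{dist}(f_N/|f_N|),\qquad\iota(N)=\mathsf{dist}(l_N/|l_N|)\land[C'{\downarrow}Z].$$
Either assertion is false if its denominator is zero. Let $p(n)=|f_n|/|a_n|$, with $p(n)=1$ if $a_n=0$. Under $C'{\downarrow}Z$, the product defining $D_p$ telescopes. Hence $D_p(n)=|f_n|$ and $\mathsf{ast}(p)$ holds.

The guard premises of While hold by construction. Grouping atoms by the guard gives
$$\mathsf{dist}(a_N/|a_N|)\land[C'{\downarrow}Z]\Rightarrow\xi(N).$$
At $N=0$ this gives the precondition of While. The induction hypothesis for $C_0$ takes $\iota(N)$ to $\mathsf{dist}(a_{N+1}/|a_{N+1}|)$, so the same entailment gives the body premise. Finally, by (D.1), the postcondition of While entails $\mathsf{dist}(\sum_nf_n)$, which is $\mathsf{dist}([\![C']\!]Z)$. ∎

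**Proof of Theorem 5.6.** *Derivability.* Let $D$ and $\Lambda$ be fresh function variables. Let $\eta$ be the arithmetical formula saying that:

- $\kappa$ codes a total resource;
- $\Lambda$ is a distribution on matching pairs of a total state and an atom of $\kappa$;
- the marginals of $\Lambda$ are $[\![C]\!]D$ and $p^\kappa$.

Since $\eta$ implies $C{\downarrow}D$, Lemma 5.5 and Ghost give
$$\vdash_{\mathsf{weak}}\langle\mathsf{dist}(D)\land[\eta]\rangle\ C\ \langle\textstyle\bigoplus_{(Z,L)\sim\Lambda}\mathsf{pt}(Z)\rangle.$$
Under $\eta$, regrouping by $L$ shows that the postcondition entails $\mathsf{can}(\kappa)$. By Exists,
$$\vdash_{\mathsf{weak}}\langle\exists D,\Lambda.\ \mathsf{dist}(D)\land[\eta]\rangle\ C\ \langle\mathsf{can}(\kappa)\rangle.\tag{D.2}$$
We claim that the precondition of (D.2) follows from
$$[\theta_m[T/\mathsf{tape}]]\land\mathsf{can}(\rho)\land\mathsf{known}(\vec x)\land[\exists j\in J_m.\ \mathsf{tape}=T^{+j}].$$
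Let $\mathcal R$ be a model of this assertion. Every atom determines a total state, so $\mathcal R\vDash\mathsf{dist}(D)$ for some $D$. Since $\rho\preceq\mathcal R$ and $\rho$ is total, $D$ is a resolution of $\rho$. Now $\theta_m[T/\mathsf{tape}]$ and Lemma 4.2(3) give $\kappa\preceq[\![C]\!]_{\mathsf{tape}}D$. This supplies $\Lambda$ and proves the claim.

Resolve therefore gives
$$\vdash_m\langle[\theta_m]\land\mathsf{can}(\rho)\rangle\ C\ \langle\mathsf{can}(\kappa)\rangle.$$
By Lemma 4.3(1), $[\theta_m]\land\mathsf{can}(\kappa)\Rightarrow\psi$. Exists removes $\rho$ and $\kappa$, giving the required triple. Every step of this construction is computable from $C$, $\psi$ and $m$.

*Characterization.* If $\varphi\Rightarrow\mathsf{wp}_m(C,\psi)$, the triple is derivable and hence valid. Conversely, suppose that it is valid and well-scoped. Let $\mathcal R\vDash\varphi$, and take $\mathcal Q$ from Theorem 5.3.

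Put $\rho=\mathcal R|_{\vec x}$. This resource is total, and $\rho\preceq\mathcal R$. Obtain $\kappa$ from $\mathcal Q|_{\vec x}$ by taking footprint $\vec x$ and replacing each set of memories by the set of all their extensions to domain $\vec x$. Then $\mathcal Q|_{\vec x}\preceq\kappa$, so $\kappa\vDash\psi$ by Lemma 4.3(1,2).

Every resolution $\mu$ of $\rho$ is the restriction to $\vec x$ of a resolution $\tilde\mu$ of $\mathcal R$, obtained by choosing preimages in each atom. By Lemma 3.1, $[\![C]\!]_{s^{+j}}\mu$ is the restriction of $[\![C]\!]_{s^{+j}}\tilde\mu$. An output state matching an atom of $\mathcal Q$ restricts to a state matching the corresponding atom of $\kappa$. Hence $\kappa\preceq[\![C]\!]_{s^{+j}}\mu$ for all $j\in J_m$. Thus $\theta_m$ holds, and $\mathcal R\vDash\mathsf{wp}_m(C,\psi)$. ∎

## E Incompleteness

**Proof of Theorem 5.7.** From any state at position $n$, the command $C_a;C_b$ ends at position $n+1$ with $y$ a fair bit. In Theorem 5.3, take $\mathcal Q$ with atoms $(p_i/2,\{[y\mapsto v]\},n_i+1)$ for $v\in\{0,1\}$. This proves validity.

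Consider a conventional system. In each of the two cases we define a command $C'_b$ such that every valid triple of the system for $C_b$ is also valid for $C'_b$.

- *Tape-blind assertions.* Obtain $C'_b$ by replacing $[1,0]$ with $[0,1]$. Running $C'_b$ on $s$ is the same as running $C_b$ on the tape $n\mapsto s(n)+1$, and the assertions cannot distinguish these tapes.
- *Tick-invariant assertions.* Let $C'_b=(\textbf{skip}\mathbin{\&}\textbf{skip});C_b$. The prefix only increases the position by one, so it preserves every assertion in either mode.

By induction on derivations, every derivable triple for $C_a;C_b$ is valid for $C_a;C'_b$. For Seq, both premises are valid, and we replace $C_b$ by $C'_b$ in the second. For structural rules, apply their definition.

However, run $C_a;C'_b$ from position 0 on a tape with $s(0)=0$ and $s(1)=1$. In both cases it sets $y=0$ with probability 1. So (2.1) is not derivable, even in its weak, leaky form.

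Finally, opOL is conventional and tape-blind. Apart from Seq, the only rules that apply to a sequential composition and inspect the command are the private split rules. They require the syntactic set $\mathsf{bits}(C)$ of possible tape consumptions to be a singleton, whereas $\mathsf{bits}(C_a;C_b)=\{0,1,2\}$. ∎

**Proof of Theorem 5.8.** From either permitted value of $x$, the program produces a fair bit and leaves the position unchanged. Theorem 5.3 gives validity as above.

Suppose that $\vartheta$ exists. Write $\delta_v$ for the point mass at $([x\mapsto v],0)$. Apply Theorem 5.3 to the first triple and the resource with the single atom $(1,\{[x\mapsto0],[x\mapsto1]\},0)$. We obtain $\mathcal Q\vDash\vartheta$ with
$$\mathcal Q\preceq\delta_1\qquad\text{and}\qquad\mathcal Q\preceq\tfrac12\delta_0+\tfrac12\delta_2.$$
By the first relation, the state with $x=1$ matches every atom. We may therefore replace 2 by 1 in the decomposition witnessing the second relation. This gives $\mathcal Q\preceq\frac12\delta_0+\frac12\delta_1$.

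On this input, with the unit frame, the second triple requires the outcome $x=1$ to have probability $\frac12$. Its probability is $\frac14$, a contradiction. ∎

## F Complexity of Entailment

**Proof of Theorems 4.4 and 5.9.** By Lemma 4.3(3), an entailment is a universally quantified implication between $\Sigma^1_1$ formulas, hence $\Pi^1_2$. Theorem 5.6 gives the same bound for validity of well-scoped triples.

For hardness we use Kleene's normal form [17]. Every $\Pi^1_2$ sentence is effectively equivalent to one of the form
$$\forall\alpha\in\mathbb N^{\mathbb N}\ \exists\beta\in\mathbb N^{\mathbb N}\ \forall k\ge1.\ M(\alpha|k,\beta|k),\tag{F.1}$$
where $M$ is primitive recursive and $\alpha|k$ is the prefix of length $k$. We construct original assertions $\varphi$ and $\psi$ from $M$.

*Blocks.* Let $G$ be a primitive recursive set of triples $(u,v,r)$, where $u,v$ are lists of naturals and $r\in(0,1]$ is rational. Using a primitive recursive enumeration of all such triples, define
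$$B_G(x)\triangleq\&_{N\in\mathbb N}\Big(\lceil(u_N,v_N,r_N)\in G\rceil\land\big(\lceil x\mapsto u_N\rceil\oplus_{r_N}\lceil x\mapsto v_N\rceil\big)\Big).$$
This says that the atoms can be divided into blocks labelled by members of $G$. In a block labelled $(u,v,r)$, atoms with $x=u$ carry a fraction $r$ of the weight, and the remaining atoms have $x=v$.

*The precondition.* For $j\in\{0,1\}$, let $G_j$ contain the triples $(u,v,\frac23)$ such that $|u|\equiv j\pmod2$ and $v$ extends $u$ by one entry. Also put $([\,],[\,],1)$ in $G_1$. Let $\gamma(x)=B_{G_0}(x)\land B_{G_1}(x)$.

In a model of $\gamma(x)$, lists of length $n$ have twice the weight of lists of length $n+1$. Their weight is therefore $2^{-n-1}$. Define
$$\varphi\triangleq(\gamma(x)*\gamma(y))\land\lceil\exists U,V.\ x\mapsto U\land y\mapsto V\land(|U|\ne|V|\lor U=V)\rceil.$$
In a model of $\varphi$, every atom determines $x$ and $y$, and these values are independent. Each value of $x$ of length $n$ thus occurs together with each value of $y$ of that length. So $x$ takes exactly one value of each length, and the blocks force these values to extend one another. Hence, for some $\alpha$, the atoms with $x=\alpha|n$ have total weight $2^{-n-1}$ for every $n$.

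Conversely, every $\alpha$ has such a model $\mathcal R_\alpha$. Take the product of the resource with atoms $(2^{-n-1},\{[x\mapsto\alpha|n]\},0)$ and its copy for $y$.

*The postcondition.* Enumerate all lists of naturals as $t_0,t_1,\dots$, ordered by length plus sum of entries and then lexicographically. Proper prefixes come first, so $t_0=[\,]$ and $|t_n|\le n$.

Write $u\to v$ if $t_{|v|}$ extends $t_{|u|}$ by one entry and $M(v|k,t_{|v|})$ holds for $k=|t_{|v|}|$. Call $|t_{|u|}|\bmod2$ the *parity* of $u$. Let $H_j$ contain the triples $(u,v,r)$ with $u\to v$, $u$ of parity $j$, and $0<r<1$. Also put $([\,],[\,],1)$ in $H_1$. Define
$$\psi\triangleq\big(B_{H_0}(x)\land B_{H_1}(x)\big)\mathbin{\&}\lceil\exists U.\ x\mapsto U\land1\le|U|\rceil.$$
The triple $\langle\varphi\rangle\,\textbf{skip}\,\langle\psi\rangle$ is well-scoped. We prove a cycle of three implications, in either mode.

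*If (F.1) holds, then $\varphi\Rightarrow\psi$.* Take a model of $\varphi$, its sequence $\alpha$, and a witness $\beta$. Let $n_k$ be the index with $t_{n_k}=\beta|k$. Then $0=n_0<n_1<\cdots$ and $\alpha|n_k\to\alpha|n_{k+1}$.

Put the atoms with $x\in\{\alpha|n_k\mid k\in\mathbb N\}$ on the left of $\&$, and all other atoms on the right. For $H_0$, form blocks from the levels $(n_0,n_1),(n_2,n_3),\dots$. For $H_1$, use $n_0$ alone and then $(n_1,n_2),(n_3,n_4),\dots$. All the required ratios are rational, because the level weights are powers of two. So $\psi$ holds.

*If $\varphi\Rightarrow\psi$, then the triple is valid.* This follows from Skip and Consequence.

*If the triple is valid, then (F.1) holds.* Fix $\alpha$, and let $\mu$ be the unique resolution of $\mathcal R_\alpha$. With the unit frame, validity gives $\mathcal Q\vDash\psi$ with $\mathcal Q\preceq\mu$.

Each atom in the left part of $\mathcal Q$ determines $x$. It is matched by a state in the support of $\mu$, so that value is a prefix of $\alpha$. The value $[\,]$ occurs on the left, since it has positive probability and is forbidden on the right.

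Suppose that $u$ occurs on the left and has parity $j$. In the $H_j$ partition it must be the first component of a block with $r<1$. Indeed, second components have the opposite parity, and the special block of $H_1$ contains only a value of parity 0. Hence some $v$ with $u\to v$ also occurs on the left.

Starting from $[\,]$, we obtain an infinite chain $u_0\to u_1\to\cdots$ of prefixes of $\alpha$. The lists $t_{|u_k|}$ are the prefixes of a single sequence $\beta$, and $M(\alpha|k,\beta|k)$ holds for every $k\ge1$. This proves (F.1).

Both problems are therefore $\Pi^1_2$-hard for original assertions. Composing the upper bound with this reduction gives the translation in Theorem 4.4. Finally, the theorems of an effective system are recursively enumerable in its oracle. Even with all of first-order arithmetic as oracle, they form a $\Delta^1_1$ set, which cannot be $\Pi^1_2$-hard. ∎
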